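# A SHORT PROOF OF THE DUPUIS–KUSHNER CONVERGENCE THEOREM FOR STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dupuis and Kushner considered stochastic approximations with bounded dynamics and slowly decaying gains which obey a large deviations upper bound on finite time intervals. Their main theorem gives w.p.1 convergence to a stable point, provided that a compact neighborhood in its domain of attraction is visited infinitely often. For asymptotically nonincreasing gains, it also bounds the probability of ever leaving that neighborhood. We prove both assertions under the original hypotheses, with the original exponent. The only probabilistic step is one union bound over nonrandom times. Stopping times and lower semicontinuity of the action functional are not used. The same proof works under a weaker large deviations hypothesis, if the exit set is replaced by its closure. An example shows that this replacement cannot then be avoided in general.

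Key Words: Stochastic approximation, large deviations, escape probability, last exit

AMS # 60F10, 62L20

## 1. INTRODUCTION

We give a short proof of the main theorem of Dupuis and Kushner [1, Theorem 3.1] on the algorithm

$$X_{n+1}=X_n+a_nb_n(X_n,\xi_n),\qquad X_n\in R^r,\quad 0<a_n\to0,\quad \sum a_n=\infty. \tag{1.1}$$

Let $\theta$ be an asymptotically stable point of the mean equation $\dot x=\bar b(x)$, and let $G$ be a compact neighborhood of $\theta$ inside the domain of attraction. Under the assumptions recalled in Section 2, the theorem says that $X_n\to\theta$ w.p.1 if $G$ is visited infinitely often. If the gains are asymptotically nonincreasing, it also says that

$$\limsup_N\,a_N\log P\{X_n\notin G\text{ for some }n\ge N\mid |X_N-\theta|\le\delta\}\le-S^*. \tag{1.2}$$

Here $S^*$ is the infimum of the action over paths which start within $\delta$ of $\theta$ and leave $G$. The principal hypothesis, (A2.6), is a large deviations bound for a single time window of fixed length. The problem is to pass from one window to the infinite horizon.

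Large deviations were applied to such questions earlier by Korostelev [3], Kushner [4], and Dupuis and Kushner [5]. The convergence assertion can also be approached through asymptotic pseudotrajectories [6], [7]. That method, and lock-in estimates such as [8], bound the probability of escape, but not with the exponent $S^*$. The large deviation principle of [9] concerns finite time intervals. The closest earlier work is therefore the proof in [1] itself. All comments on it refer to the report; we have not compared the later journal article [2].

That proof first obtains lower semicontinuity of the action, from a theorem of Ioffe and Tikhomirov, and compactness of its level sets. It shows that the action has a positive infimum on three different sets of paths. It then makes three probabilistic arguments: one for recurrence to small neighborhoods, one for trapping in them, and one for (1.2). The last restarts the process at successive stopping times.

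Here a single union bound replaces all three arguments. It shows that the bound for one window holds for all later windows at once, with the same exponent (Lemma 3.1). The rest is deterministic. A recurrent sample path which fails to converge has infinitely many costly windows. A sample path which escapes has a window whose action is at least any prescribed number below $S^*$, namely the window starting at its *last* visit to the $\delta$-ball before the escape. That visit is not a stopping time, but the union bound already covers every starting time. Both facts follow from one elementary lemma on paths of small cost (Lemma 3.2).

Several of the ingredients are known. Summing window estimates over all starting indices, and following the mean flow from one window to the next, are familiar from [6, Lemma 6.8] and [7, Lemma 2.6 and Proposition 2.16]. The fact that a long stay away from $\theta$ is costly goes back to Freidlin and Wentzell [10, Chapter 4, Lemma 2.2], and the division into quick exits and long stays is used in [1]. Last exit decompositions are classical for Markov chains. Our contribution is to combine these ideas so that the whole theorem follows from the one union bound.

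Section 2 lists the assumptions, and Section 3 contains the proof. The Appendix is not needed for the proof. It shows that the exact form of (1.2) depends on the order of the quantifiers in (A2.6). As in the theorem of [1], the finite time bound is a hypothesis. The separate results of [1] on verifying it, and on projected algorithms, are not reproved.

## 2. BACKGROUND AND ASSUMPTIONS

We keep the model and the numbering of the assumptions of [1]. The $b_n$ are mutually independent random fields with $|b_n|\le B<\infty$. The noise $\xi_n$ takes values in a compact metric space. It is either *exogenous* (given its past, its future is independent of the past iterates) or *state dependent* ($(X_n,\xi_{n-1})$ is a Markov process).

Write $Z_{N,n}(x)=\sum_{i=N+1}^{N+n}b_i(x,\xi_i)$. In the exogenous case, $E_N$ denotes expectation given $\xi_i$, $i\le N$. In the state dependent case, the noise in $Z_{N,n}(x)$ is run with the state frozen at $x$, and $E_N$ denotes expectation given its initial value. The first two assumptions define $H$ and $\bar b$. Their limits are uniform in the conditioning data and in $x$ on compact sets.

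**A2.1.** $H(x,\alpha)=\limsup_{N,n\to\infty}n^{-1}\log E_N\exp\langle\alpha,Z_{N,n}(x)\rangle$.

**A2.2.** $n^{-1}E_NZ_{N,n}(x)\to\bar b(x)$ *as* $N,n\to\infty$, *and* $\bar b$ *is continuous.*

Put $L(x,\beta)=\sup_\alpha[\langle\alpha,\beta\rangle-H(x,\alpha)]$.

**A2.3.** *$L$ is jointly lower semicontinuous, and each $H(x,\cdot)$ is differentiable at $0$.*

**A2.4.** *The ODE $\dot x=\bar b(x)$ has exactly one solution from each initial point. The point $\theta$ is asymptotically stable in Liapunov's sense, and $\Lambda$ is its domain of attraction.*

A superscript $0$ on a set denotes its interior. Define

$$t_n=\sum_{i<n}a_i,\qquad m(t)=\max\{n:t_n\le t\},\qquad \bar a_N=\sup_{n\ge N}a_n,\qquad K(t)=\limsup_N\frac{a_{m(t_N+t)}}{a_N}.$$

**A2.5.** *$a_i/a_j\to1$ when $i,j\to\infty$ and $|t_i-t_j|\to0$.*

The following elementary facts are also noted in [1]. We include their proofs.

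**Lemma 2.1.** *Assume (A2.1)–(A2.3) and (A2.5).*

(i) *$L\ge0$; $L(x,\beta)=\infty$ for $|\beta|>B$; and $L(x,\beta)=0$ exactly when $\beta=\bar b(x)$.*

(ii) *$K$ and $1/K$ are bounded on bounded intervals.*

**Proof.** (i) Jensen's inequality and $|b_i|\le B$ give
$$\langle\alpha,\bar b(x)\rangle\le H(x,\alpha)\le B|\alpha|.$$
Hence $H(x,0)=0$, $L\ge0$, $L(x,\bar b(x))=0$, and $L(x,\beta)=\infty$ for $|\beta|>B$. If $L(x,\beta)=0$, then $H(x,\cdot)-\langle\cdot,\beta\rangle$ has a minimum at $0$, so $\beta=H_\alpha(x,0)$. Thus the zero is unique.

(ii) By (A2.5) and $a_n\to0$, there is $\gamma>0$ such that $a_{m(t_N+u)}\le2a_{m(t_N+v)}$ for all large $N$ and all $u,v\ge0$ with $|u-v|\le\gamma$. Therefore $|\log_2K(t)|\le1+t/\gamma$. $\square$

Define the *cost* and the *action* of a path by

$$J(T,\phi)=\int_0^TL(\phi(t),\dot\phi(t))\,dt,\qquad S(T,\phi)=\int_0^T\frac{L(\phi(t),\dot\phi(t))}{K(t)}\,dt.$$

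Both are $+\infty$ unless $\phi$ is locally absolutely continuous. The functional $S(T,\phi)$ is the $\bar S_{\phi(0)}(T,\phi)$ of [1].

Let $X(\cdot)$ be the piecewise linear path with $X(t_n)=X_n$. The *window* at $n$ is $X^n(\cdot)=X(t_n+\cdot)$. We regard it as an element of $C[0,T]$, with the sup norm, for whichever $T$ is in use.

Let $P_{n,x}$ be the law of the window when the algorithm is restarted from $x$ at index $n$, conditioned on the noise up to $n$ (on $\xi_n$, in the state dependent case). Put $\mathcal G_n=\sigma(X_i,\xi_i,\ i\le n)$. In either model, the conditional law of $X^n$ given $\mathcal G_n$ is $P_{n,X_n}$. As in [1], the next bound is understood to hold uniformly in the conditioning data, off one null set, so that it can be applied at $x=X_n$.

**A2.6.** *For any $s,h,T>0$ and compact $F\subset\Lambda^0$, there is $N_0$ with the following property. If $n\ge N_0$, $x\in F$, and $A\subset C[0,T]$ is a set of paths starting at $x$ with $S(T,\cdot)\ge s$ on its closure, then $P_{n,x}(A)\le e^{-(s-h)/a_n}$.*

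**A2.7.** *$\sum_ne^{-h/a_n}<\infty$ for each $h>0$.*

In (A2.6), one $N_0$ serves all sets $A$. This is a severe requirement (see the Appendix), so we treat the following weaker condition at the same time.

**A2.6′.** *Let $A\subset C[0,T]$ be closed, with initial values in a compact set $F\subset\Lambda^0$, and let $S(T,\cdot)\ge s>0$ on $A$. For each $h>0$ there is $N_0$, which may depend on $A$, such that*

$$P\{X^n\in A\mid\mathcal G_n\}\le e^{-(s-h)/a_n}\quad\text{w.p.1},\qquad n\ge N_0. \tag{2.1}$$

**Remark.** Applying (A2.6) to the sets $\{\phi\in A:\phi(0)=x\}$ gives (A2.6′), with $N_0$ depending only on $s,h,T,F$. The bound then passes to increasing unions by monotone convergence. Thus *under (A2.6), the set $A$ in (A2.6′) need only be a countable union of closed sets.*

## 3. THE CONVERGENCE THEOREM

Throughout this section we assume (A2.1)–(A2.5), (A2.6′) and (A2.7), and we fix a compact neighborhood $G\subset\Lambda^0$ of $\theta$. The first lemma is the only probabilistic step.

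**Lemma 3.1.** *Let $A\subset C[0,T]$ be closed or, if (A2.6) holds, a countable union of closed sets. Suppose that $\phi(0)\in G$ and $S(T,\phi)\ge s$ for all $\phi\in A$, and let $0<s'<s<\infty$. Then, for all large $N$,*

$$P\{X^n\in A\text{ for some }n\ge N\mid\mathcal G_N\}\le e^{-s'/\bar a_N}\quad\text{w.p.1}.$$

*In particular, w.p.1, $X^n\in A$ for only finitely many $n$.*

**Proof.** Use (2.1) with $h=(s-s')/2$. For large $N$, the probability is at most

$$\sum_{n\ge N}e^{-(s'+h)/a_n}\le e^{-s'/\bar a_N}\sum_{n\ge N}e^{-h/a_n}.$$

By (A2.7), the last sum is eventually at most $1$. The final assertion follows since $\bar a_N\to0$. $\square$

**Lemma 3.2.** (i) *If $\phi_k(0)\in G$ and $J(\infty,\phi_k)\to0$, then a subsequence of $\{\phi_k\}$ converges, uniformly on bounded intervals, to a solution of the ODE.*

(ii) *For each $\epsilon>0$ there are $T,c\in(0,\infty)$ such that $J(3T,\cdot)\ge c$ on the closed set*

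$$D=\Big\{\phi\in C[0,3T]:\ \phi(0)\in G,\ \max_{T\le t\le3T}|\phi(t)-\theta|\ge\epsilon\Big\}.$$

**Proof.** (i) Paths of finite cost are $B$-Lipschitz, and $L(\phi_k,\dot\phi_k)\to0$ in $L^1$. So along a subsequence, $\phi_k$ converges uniformly on bounded intervals to some $\phi$, and for almost every $t$ we have $|\dot\phi_k(t)|\le B$ and $L(\phi_k(t),\dot\phi_k(t))\to0$. At such a $t$, (A2.3) shows that every limit point $\beta$ of $\dot\phi_k(t)$ satisfies $L(\phi(t),\beta)=0$. Hence $\dot\phi_k(t)\to\bar b(\phi(t))$. Bounded convergence gives $\phi(t)=\phi(0)+\int_0^t\bar b(\phi(u))\,du$.

(ii) By stability, there is $\rho>0$ such that a solution which comes within $\rho$ of $\theta$ stays at distance less than $\epsilon$ from then on. There is $T>0$ such that every solution starting in $G$ comes within $\rho$ by time $T$. Otherwise (i), applied to solutions which stay farther away on $[0,k]$, would give a solution from $G$ not tending to $\theta$.

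With this $T$, the set $D$ contains no solution. Suppose that $D$ contained paths with cost tending to $0$. Continue them beyond $3T$ along the ODE, at no cost. Since $D$ is closed, (i) then gives a solution in $D$, a contradiction. $\square$

For $\delta>0$ and $Q\subset R^r$, define

$$V_\delta(Q)=\inf\{S(t,\phi):\ 0\le t<\infty,\ |\phi(0)-\theta|\le\delta,\ \phi(t)\in Q\}.$$

The exponent in (1.2) is $S^*=V_\delta(G^c)$.

**Theorem 3.1.** *Assume (A2.1)–(A2.5), (A2.7), and either (A2.6) or (A2.6′). Let $G\subset\Lambda^0$ be a compact neighborhood of $\theta$. Put $Q=G^c$ under (A2.6), and $Q=\overline{G^c}$ if only (A2.6′) is assumed.*

(a) *$X_n\to\theta$ w.p.1 on the event that $X_n\in G$ infinitely often.*

(b) *If $\bar a_N/a_N\to1$, then for every $\delta>0$,*

$$\limsup_N\,a_N\log P\{X_n\notin G\text{ for some }n\ge N\mid|X_N-\theta|\le\delta\}\le-V_\delta(Q). \tag{3.1}$$

(c) *If $\bar a_N/a_N\to1$, then $V_\delta(Q)>0$ for all small $\delta$.*

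**Remarks.** The condition $\bar a_N/a_N\to1$ restates the additional gain hypothesis of [1]. It implies $K\le1$, and hence $S\ge J$. Under (A2.6), parts (a) and (b) give all of [1, Theorem 3.1], and part (c) is asserted in the remarks following that theorem. In (3.1), $N$ runs over the indices for which the conditioning event has positive probability. The value $V_\delta(Q)=\infty$ is allowed.

**Proof.** (a) Let $\epsilon>0$ be so small that $G$ contains the $\epsilon$-ball about $\theta$. Take $T,c,D$ from Lemma 3.2. On $D$ we have $S(3T,\cdot)\ge c/\sup_{[0,3T]}K>0$. By Lemma 3.1, w.p.1 there is $n_0$ such that $X^n\notin D$ and $a_n\le T$ for all $n\ge n_0$.

If $n\ge n_0$ and $X_n\in G$, it follows that

$$|X(t)-\theta|<\epsilon\quad\text{for }t\in[t_n+T,\ t_n+3T]. \tag{3.2}$$

Some $t_{n'}$ lies in $[t_n+T,t_n+2T]$. By (3.2), $X_{n'}\in G$, so (3.2) holds for $n'$ as well. Repeating this gives intervals of length $2T$, each shifted from the preceding one by an amount between $T$ and $2T$. They cover $[t_n+T,\infty)$. Letting $\epsilon\to0$ along a sequence proves (a).

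(b) We may assume $V_\delta(Q)>0$. The closed $\delta$-ball about $\theta$ then lies in $G$, as is seen by taking $t=0$ in the definition of $V_\delta$. Fix $0<s'<s<V_\delta(Q)$. Take $T,c$ from Lemma 3.2 with $\epsilon=\delta/2$. Choose an integer $k\ge s/c$, put $U=3kT$, and define

$$A_1=\{\phi\in C[0,U]:\ |\phi(0)-\theta|\le\delta,\ \phi(t)\in Q\text{ for some }t\le U\},$$

$$A_2=\{\phi\in C[0,U]:\ \phi(t)\in G\text{ and }|\phi(t)-\theta|\ge\delta/2\text{ for all }t\le U\}.$$

On $A_1$ we have $S(U,\cdot)\ge V_\delta(Q)>s$. A path in $A_2$ consists of $k$ consecutive pieces, each a time shift of a member of $D$. So on $A_2$ we have $S(U,\cdot)\ge J(U,\cdot)\ge kc\ge s$.

The set $A_2$ is closed, and so is $A_1$ when $Q$ is closed. When $Q=G^c$, the set $A_1$ is a countable union of closed sets, because $G^c=\bigcup_p\{x:\operatorname{dist}(x,G)\ge1/p\}$. Thus Lemma 3.1 applies to $A=A_1\cup A_2$.

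Let $N$ be so large that $B\bar a_N\le\delta/2$. Consider a sample path with $|X_N-\theta|\le\delta$ and $X_j\notin G$ for some $j\ge N$. Let $n$ be the last index in $[N,j]$ with $|X_n-\theta|\le\delta$. We claim that $X^n\in A$.

If $X^n$ leaves $G$ during $[0,U]$, then $X^n\in A_1$. If it does not, then $t_n+U<t_j$. Each $t\in[t_n,t_n+U]$ then lies in some $[t_i,t_{i+1}]$ with $n\le i<j$, and the choice of $n$ gives

$$|X(t)-\theta|\ge|X_{i+1}-\theta|-Ba_i\ge\delta/2.$$

Hence $X^n\in A_2$, which proves the claim.

The conditioning event in (3.1) belongs to $\mathcal G_N$. By the claim and Lemma 3.1, the probability in (3.1) is at most $e^{-s'/\bar a_N}$ for large $N$. Since $a_N/\bar a_N\to1$ and $s'<V_\delta(Q)$ is arbitrary, (3.1) follows.

(c) Take $T,c$ from Lemma 3.2 with $\epsilon=\operatorname{dist}(\theta,G^c)$. The quantity $V_\delta(Q)$ is nonincreasing in $\delta$. So if (c) fails, there are paths $\phi_k$ and times $u_k$ with $\phi_k(0)\to\theta$, $\phi_k(u_k)\notin G^0$ and $J(u_k,\phi_k)\to0$. We may take $u_k$ to be the first time outside $G^0$, and continue $\phi_k$ along the ODE after $u_k$.

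If $u_k\ge T$, then $\phi_k(u_k-T+\cdot)\in D$, and the cost of $\phi_k$ is at least $c$. Hence $u_k<T$ for large $k$. By Lemma 3.2(i), a subsequence converges uniformly on $[0,T]$ to the solution starting at $\theta$, which is constant. This contradicts $|\phi_k(u_k)-\theta|\ge\epsilon$. $\square$

## 4. APPENDIX. ON THE UNIFORMITY IN (A2.6)

The two exponents in Theorem 3.1 agree if the noise is nondegenerate near the boundary. Suppose that, for some $\eta>0$, $L$ is bounded on $\{\operatorname{dist}(x,\partial G)\le\eta,\ |\beta|\le\eta\}$. A path ending on $\partial G$ can be continued at speed $\eta$ to an arbitrarily near point of $G^c$. By Lemma 2.1(ii), the added action is arbitrarily small. Then $V_\delta(\overline{G^c})=V_\delta(G^c)$, and (A2.6′) can replace (A2.6) in the proof of (1.2). In general it cannot.

**Theorem 4.1.** *There is a scalar algorithm with nonincreasing gains which satisfies (A2.1)–(A2.5), (A2.6′) and (A2.7), which visits $G=[-1,1]$ infinitely often w.p.1, and for which (1.2) fails with $\theta=0$ and $\delta=1/2$.*

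**Proof.** Let the $\xi_n$ be independent fair signs, and let $X_0$ be uniform on $G$ and independent of them. Take

$$a_n=\frac1{\lceil\sqrt{n+1}\,\rceil},\qquad b_n(x,\xi)=\bar b(x)+\xi,\qquad \bar b(x)=-\operatorname{sgn}(x)\Big(1-\sqrt{(1-|x|)^+}\Big).$$

(i) *The assumptions other than (A2.6′).* Here $B=2$ and $H(x,\alpha)=\alpha\bar b(x)+\log\cosh\alpha$. Thus $L(x,\beta)=\ell(\beta-\bar b(x))$, where $\ell$, the Legendre transform of $\log\cosh$, is at most $\log2$ on $[-1,1]$ and infinite elsewhere. This gives (A2.1)–(A2.3). The function $\bar b$ is continuous, nonincreasing, and zero only at $0$, so (A2.4) holds with $\Lambda=R$. Condition (A2.7) is clear. For each fixed $M$,

$$a_{n+i}/a_n\to1\quad\text{uniformly in }0\le i\le M/a_n. \tag{4.1}$$

This gives (A2.5), with $K\equiv1$.

Outside $G$, a step either leaves the iterate fixed or moves it a distance $2a_n\le2$ toward $G$, according to the sign of $\xi_n$. For each sign, the sum of the $a_n$ over the indices with that sign diverges w.p.1. Hence $G$ is visited infinitely often.

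(ii) *Condition (A2.6′).* We use Mogulskii's theorem [11, Section 5.1], in the following form. Let $W_k\in C[0,T]$ be the polygon through the points $(j/k,(\xi_1+\dots+\xi_j)/k)$. Let $I(w)=\int_0^T\ell(\dot w)\,dt$ for absolutely continuous $w$ with $w(0)=0$, and $I(w)=\infty$ otherwise. Then $I$ has compact level sets, and
$$\limsup_kk^{-1}\log P\{W_k\in\Gamma\}\le-\inf_\Gamma I\qquad\text{for every closed }\Gamma.$$

The map $\Psi\phi(t)=\phi(t)-\phi(0)-\int_0^t\bar b(\phi(u))\,du$ is continuous on $C[0,T]$, and $I(\Psi\phi)=S(T,\phi)$. Let $A,s,h$ be as in (A2.6′). The $2$-Lipschitz members of $A$ form a compact set. Its image under $\Psi$ is compact and disjoint from $\{I\le s-h/2\}$. For some $\eta>0$, the closed $\eta$-neighborhood $\Gamma$ of that image is also disjoint from this level set.

Since $\bar b$ is uniformly continuous, $\Psi X^n$ is within a nonrandom $o(1)$ of the polygon through the points $(t_{n+j}-t_n,\ \sum_{i<j}a_{n+i}\xi_{n+i})$. By (4.1), it is then within a nonrandom $o(1)$ of the polygon through $(ja_n,\ a_n(\xi_{n+1}+\dots+\xi_{n+j}))$. The latter is independent of $\mathcal G_n$ and has the law of $W_{1/a_n}$. As $X^n$ is $2$-Lipschitz, for large $n$ we get

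$$P\{X^n\in A\mid\mathcal G_n\}\le P\{W_{1/a_n}\in\Gamma\}\le e^{-(s-h)/a_n}.$$

Theorem 3.1(a) now gives $X_n\to0$ w.p.1. So the conditioning event in (1.2) has positive probability for large $N$.

(iii) *$S^*=\infty$.* A path of finite action has $\dot\phi\le0$ a.e. on $\{\phi>1\}$, and $\dot\phi\ge0$ a.e. on $\{\phi<-1\}$. If it starts in $G$, it cannot leave.

(iv) *The algorithm can leave $G$.* Suppose that $|X_N|\le1/2$ and that $\xi_i=1$ for $N\le i<N+3/a_N$. By (4.1), these steps occupy time $3+o(1)$. While the iterate is negative, its velocity is at least $1$, so it reaches $[0,\infty)$ within time $1/2+a_N$.

While $0\le X_i<1$, the distance $y_i=1-X_i$ obeys $y_{i+1}=y_i-a_i\sqrt{y_i}$. If $y_{i+1}>0$, then

$$\sqrt{y_i}-\sqrt{y_{i+1}}=\frac{a_i\sqrt{y_i}}{\sqrt{y_i}+\sqrt{y_{i+1}}}\ge\frac{a_i}2.$$

So the iterate reaches $[1,\infty)$ within a further time $2+a_N$.

Each map $x\mapsto x+a_i(\bar b(x)\pm1)$ is finite-to-one, being strictly convex on $[-1,0]$, strictly concave on $[0,1]$, and a translation on each remaining half-line. Hence no $X_i$ has an atom, and w.p.1 no $X_i$ equals $1$. The iterate therefore leaves $G$.

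It follows that the probability in (1.2) is at least $2^{-3/a_N}$ for large $N$. The left side of (1.2) is at least $-3\log2$, while the right side is $-\infty$. $\square$

**Remarks.** The example bears on two steps in [1].

First, inequality (3.5) there bounds the action by $S^*$ from below on the *closure* of a set of escaping paths. In the example, the path which follows $\dot\phi=\sqrt{1-\phi}$ from $1/2$ and then rests at $1$ lies in that closure and has finite action, so that inequality fails. The proof in Section 3 avoids this step by using the Remark at the end of Section 2.

Second, by Theorem 3.1(b), the example violates (A2.6), although it meets the sufficient conditions of [1, Theorem 4.2]. The estimate (4.16) reached in the proof of that theorem bounds the probability that the window lies a fixed distance away from a compact level set of the action. Such an estimate yields (A2.6′), since a closed set is at positive distance from a disjoint compact set. That distance, and with it $N_0$, depends on the closed set. This is why Theorem 3.1 has been proved under both hypotheses.
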